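# An almost sharp entropy condition for Wilks' theorem on confidence tubes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical likelihood confidence tubes for a family of plug-in parameters, built from $n$ i.i.d. observations. We assume that the standardised influence functions are bounded by $b$ and have entropy at most $H\ge\log n$, and that the linearisation has a quadratic remainder. The correlations are arbitrary. We prove that the non-coverage probability of the tube with threshold $u\ge1$ is asymptotically equivalent to its Gaussian counterpart whenever $buH\log H=o(\sqrt n)$. This can fail when $uH$ is of order $\sqrt n$. With a suitably estimated correlation structure, the tube attains its nominal level in ratio whenever $buH^{3/2}=o(\sqrt n)$. We apply the results to exponentially many bounded means and to the Kaplan–Meier estimator.

## 1 Introduction and main results

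### 1.1 Introduction

Owen's version of Wilks' theorem [14] calibrates an empirical likelihood interval by a chi-square law. When the parameter is a function, these intervals form a tube, and the calibration involves the supremum of a Gaussian process. This was shown for survival functions in [7], and for general plug-in parameters by Varron [18], who then proved in [19] that the limit law can be bootstrapped. In those results both the level and the family of parameters are fixed. The tube is then equivalent to a Wald band, and the theory does not say how far the calibration can be pushed.

Two quantities may grow: the threshold $u$, and the logarithm $H$ of the effective number of parameters. For sums and Studentised sums, each of them is a known obstacle.

The threshold is limited by skewness. In general the normal approximation keeps a vanishing relative error only for $u=o(n^{1/6})$, see [15, 8]. Relative error bounds for high dimensional maxima stay within that zone [10]. This is why the logarithm of the number of simultaneous $t$-tests is limited to $o(n^{1/3})$, a bound that the bootstrap improves to $o(n^{1/2})$, see [5, 12]. Likelihood ratios are known to behave better in finite dimension, for instance for the binomial law [21] and in saddlepoint theory [9].

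The entropy is the subject of high dimensional central limit theory [2], which mostly concerns absolute errors. For bounded variables with arbitrary correlations, $H^5=o(n)$ suffices [3]. When the eigenvalues of the correlation matrix are bounded below, $H^3=o(n)$ suffices up to logarithms [4].

In this article we show that, for empirical likelihood tubes with bounded influence functions and a quadratic remainder, the obstacle is the *product* $uH$. The Gaussian calibration has a vanishing relative error when $uH\log H=o(\sqrt n)$, whatever the correlations (Theorem 1). It can fail when $uH$ is of order $\sqrt n$ (Theorem 2). At one end of this frontier the level is almost exponentially small in $n$. At the other end, where $u^2$ is of order $H$, the condition reads $H^3\log^2H=o(n)$. Theorem 3 treats estimated thresholds under a stronger condition.

We borrow the dual likelihood from Mykland [13], and the use of one change of measure per index from Siegmund and Yakir [17]. Lindeberg's method for a smoothed maximum comes from [1, 2]. The central step is Lemma 5. It uses log-concavity to bound the Lindeberg remainder by a Fisher information about the maximising index, and then bounds that information by $H$.

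### 1.2 The probabilistic framework

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $P_n$. All objects below, including $P$, may depend on $n$. Let $\mathcal S_n$ be the set of probability measures $Q=\sum_iq_i\delta_{X_i}$ with positive weights, and put $\mathcal L(Q):=-\sum_i\log(nq_i)$.

Let $\mathfrak T$ be countable. For $t\in\mathfrak T$, let $\Phi_t$ be a real functional defined at $P$ and on $\mathcal S_n$, continuous in the weights, and put $\theta_0(t):=\Phi_t(P)$. The tube with threshold $u$, and the event that it misses the parameter, are
$$
\mathcal C_n(t,u):=\{\Phi_t(Q):Q\in\mathcal S_n,\ 2\mathcal L(Q)\le u^2\},\qquad
\mathcal M_n(u):=\{\exists t\in\mathfrak T,\ \theta_0(t)\notin\mathcal C_n(t,u)\}.\tag{1}
$$
This event need not be measurable, so we use the outer probability $\mathbb P^*$. All statements also hold for the inner probability.

For a signed measure $\mu$, write $\|\mu\|_{\mathcal G}:=\sup_{g\in\mathcal G}|\mu g|$. Our two assumptions involve numbers $b\ge1$ and $H\ge\log n$.

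**(HF)** There are measurable functions $f_t$ with $Pf_t=0$, $Pf_t^2=1$ and $|f_t|\le b$. For each probability measure $Q$ and each integer $j\ge1$, the family $\mathcal F:=\{\pm f_t:t\in\mathfrak T\}$ has a subset of at most $e^{jH}$ elements that is $bn^{-j}$-dense in $L^1(Q)$.

**(HΦ)** There is a countable class $\mathcal G$ of measurable functions bounded by $\sqrt b$, with $\mathbb E\|\sum_i\epsilon_i\delta_{X_i}\|_{\mathcal G}\le\sqrt{bnH}$ for independent random signs $\epsilon_i$, such that the following holds almost surely. For all $t$ and all $Q\in\mathcal S_n$, the difference $\Phi_t(Q)-\theta_0(t)$ has the strict sign of $Qf_t$ whenever
$$|Qf_t|>\|Q-P\|_{\mathcal G}^2+bH/n .$$

A family of $p$ functions satisfies the covering condition with $H=\log(2pn)$. A VC-subgraph class of dimension $v$ satisfies it with $H=O(v\log n)$. Assumption (HΦ) holds when, for some $\sigma_t>0$,
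$$|\Phi_t(Q)-\Phi_t(P)-\sigma_tQf_t|\le\sigma_t\big(\|Q-P\|^2_{\mathcal G}+bH/n\big).$$

Let $(G_f)_{f\in\mathcal F}$ be centred Gaussian with covariance $P(fh)$. We write $d(f,h):=\|f-h\|_{L^2(P)}$ and $Z:=\sup_{f\in\mathcal F}G_f$.

### 1.3 A general Wilks theorem for tubes

**Theorem 1** *Assume (HF) and (HΦ). If $u=u_n\ge1$ satisfies*
$$b\,u\,H\log H=o(\sqrt n),\tag{2}$$
*then*
$$\frac{\mathbb P^*(\mathcal M_n(u))}{\mathbb P(Z>u)}\to1.\tag{3}$$

Since everything may depend on $n$, the convergence is uniform: the relative error is bounded by a function of $buH\log H/\sqrt n$ that vanishes at zero. Our next result shows that at most the factor $\log H$ could be removed from (2) when $b$ is bounded.

**Theorem 2** *Let $u\to\infty$ and $H\ge\log n$ satisfy $uH/\sqrt n\to c_0\in(0,\infty)$. There are finite families of means, satisfying (HF) and (HΦ) with $b=2$, for which the lower limit of the ratio in (3) is strictly larger than one.*

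### 1.4 Application to estimated thresholds

In practice the law of $Z$ is unknown. Let $\hat G$ be, given the sample, a centred Gaussian process on $\mathcal F$ with unit variances and $\hat G_{-f}=-\hat G_f$. Let $\hat d$ be its canonical metric, assumed measurable in the sample.

A miss is a rare event, on which the sample looks as if it came from a tilted law. We therefore need the estimate to be stable under tilts.

**(HC)** There is a constant $C_0$ such that, for large $n$ and each law $Q$ with $|dQ/dP-1|\le r\le1/C_0$, the following holds with $Q^{\otimes n}$-probability at least $1-e^{-6H}$. On $\mathcal F^2$ we have
$$|\hat d-d|\le C_0\big(rd+b\sqrt{H/n}\big),$$
and for each $j\ge1$ the set $\mathcal F$ is covered by $e^{C_0jH}$ balls of $\hat d$-radius $C_0bn^{-j/2}$.

Let $u_\alpha$ be the $(1-\alpha)$-quantile of $Z$, and let $\hat u_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_f\hat G_f$. When $b\le\sqrt n$, Gaussian concentration gives $u_\alpha\le\sqrt{2\log(1/\alpha)}+O(\sqrt H)$.

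**Theorem 3** *Assume (HF), (HΦ) and (HC). If $\alpha=\alpha_n\le1/4$ satisfies $b\,u_\alpha H^{3/2}=o(\sqrt n)$, then $\mathbb P^*(\mathcal M_n(\hat u_\alpha))/\alpha\to1$.*

**Remark:** The calibration of [19] applies Efron's bootstrap to the normalised estimation error. It cannot replace $\hat G$ at small levels. Take one Bernoulli mean with skewness $\mathsf s\ne0$, and let $u_\alpha^3/\sqrt n\to c_0>0$.

Outside an event of probability $2e^{-2\sqrt n}=o(\alpha)$, the sample mean is within $n^{-1/4}$ of the truth. By Cramér's theorem [15], the two-sided bootstrap tail near $u_\alpha$ is then the normal one multiplied by $\cosh(\mathsf sc_0/6)+o(1)$. By Theorem 1, the resulting interval misses with probability $(1+o(1))\alpha/\cosh(\mathsf sc_0/6)$.

## 2 Statistical applications: means and survival functions

**Proposition 1** *Let $\Phi_t(Q)=Qm_t$, and suppose that the standardised functions $f_t$ associated with the $m_t$ satisfy (HF). Then (HΦ) holds. If also $b\sqrt{H/n}\to0$, then (HC) holds for the process $\hat G$ whose correlations are the empirical correlations of the $m_t$.*

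Consider $p$ means with bounded $b$ and arbitrary correlations, and put $H=\log(2pn)$. For $\alpha\le1/4$, the tube with threshold $u_\alpha$ misses with probability $(1+o(1))\alpha$ provided that
$$\big(\log(1/\alpha)+H\big)H^2\log^2H=o(n).$$
The same holds with the Gaussian multiplier threshold $\hat u_\alpha$ provided that $(\log(1/\alpha)+H)H^3=o(n)$.

Vector valued means are included. The empirical likelihood region is compact and convex, so it misses the true value exactly when one of countably many linear projections does. It suffices to add the direction to the index $t$.

Our second example is nonlinear. Let $X=(T,\delta)$ be a right-censored observation, where $T$ has a continuous law, and let $P$ be fixed. Put
$$y_Q(s):=Q(T\ge s),\qquad \Lambda(t):=P\big[\delta1_{T\le t}/y_P(T)\big].$$
Take $\theta_0(t)=e^{-\Lambda(t)}$ and the Kaplan–Meier functional
$$\Phi_t(Q)=\prod_{i:\,T_i\le t,\ \delta_i=1}\big(1-q_i/y_Q(T_i)\big).$$

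**Proposition 2** *Let $\mathfrak T=\mathbb Q\cap[t_0,\tau]$, where $\Lambda(t_0)>0$ and $y_P(\tau)>0$. Then (HF), (HΦ) and (HC) hold with $b$ and $H$ of order $\log n$. Here $\hat G_{f_t}=W(\hat\sigma_t^2)/\hat\sigma_t$, where $W$ is a Brownian motion and $\hat\sigma_t^2=P_n[\delta1_{T\le t}/y_{P_n}(T)^2]$.*

Hence the likelihood ratio band for the survival function, with this estimated threshold, misses with probability $(1+o(1))\alpha$ whenever $\alpha\le1/4$ and $\log(1/\alpha)=o(n/\log^5n)$. In both propositions, $\hat G$ may be defined arbitrarily if an estimated variance vanishes.

## 3 Proofs

We write $\varphi$ and $\overline F$ for the standard normal density and tail. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. For symmetrisation, contraction, Gaussian isoperimetry, and the inequalities of Dudley and Slepian, see [11].

### 3.1 Proof of Theorem 1

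Put $a:=u^2/2$, $\lambda:=u/\sqrt n$ and $\eta:=b\lambda$, so that $\eta H\log H\to0$. For large $n$ we have $u\le\sqrt n\le e^{H/2}$, and hence
$$e^{-a-2H}=o(\overline F(u)).\tag{4}$$
Fix a small $\varepsilon>0$, which will tend to zero after $n\to\infty$.

Choose $\mathcal F_0\subset\mathcal F$ that is $b/n$-dense in $L^1(P)$ and has at most $e^H$ elements. Partition $\mathcal F$ accordingly into cells centred at the points of $\mathcal F_0$. Put $Z_0:=\max_{f\in\mathcal F_0}G_f$.

#### 3.1.1 Some preliminary properties

The first two lemmas hold for any family $(G_f)$ of at most $e^H$ jointly Gaussian standard variables.

**Lemma 1** *The function $w(z):=\mathbb P(Z_0>z)/\overline F(z)$ is nondecreasing, and $1\le w\le e^H$. For $v\ge1/2$ and real $z,x$,*
$$|\log w(z)-\log w(v)|\le\min\big(4H/v,\sqrt{2H}\big)\,|z-v|,\tag{5}$$
$$\mathbb P(Z_0>v+x/v)=\big(1+O(|x|e^{C|x|})\big)\,\mathbb P(Z_0>v).\tag{6}$$

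**Proof:** Monotonicity goes back to Ylvisaker [20]. After removing duplicates, $Z_0$ has density
$$\varphi(z)\sum_f\mathbb P(G_h\le z\text{ for all }h\ne f\mid G_f=z).$$
Each summand is nondecreasing in $z$, since correlations are at most one. Thus $w$ is nondecreasing. The union bound gives $w\le e^H$.

Let $\mathfrak h=\varphi/\overline F$. Then $0<\mathfrak h'<1$, and $z<\mathfrak h(z)<z+1$ for $z\ge0$. The ratio of the two probabilities in (6) lies between $1$ and $\overline F(v+x/v)/\overline F(v)$, which proves (6).

Define $\tilde z\in[-\infty,z]$ by $\overline F(\tilde z)=\mathbb P(Z_0>z)$. By isoperimetry, $d\tilde z/dz\ge1$ where $\tilde z$ is finite. Hence $(\log w)'\le\mathfrak h(z)-\mathfrak h(\tilde z)$ almost everywhere. Moreover
$$\mathfrak h(z)^2-\mathfrak h(\tilde z)^2\le2\int_{\tilde z}^z\mathfrak h=2\log w(z)\le2H.$$
So $(\log w)'\le\sqrt{2H}$, and $(\log w)'\le4H/v$ on $[v/2,\infty)$. For $z<v/2$, use $0\le\log w\le H$ instead. This gives (5). □

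**Lemma 2** *For each $f$, let $T_f$ be the supremum of countably many centred variables. Suppose that these are jointly Gaussian with $G_f$, nonpositively correlated with it, and have standard deviations at most $\varsigma$. If $u(\max_f\mathbb ET_f+\varsigma\sqrt H)\to0$, then*
$$\mathbb P\big(\max_f(G_f+T_f)>u\big)\le(1+o(1))\,\mathbb P(Z_0>u).$$

**Proof:** Tilt by the density $e^{uG_f-a}$. This shifts the variables defining $T_f$ downwards, so
$$\mathbb P(G_f+T_f>u,\ uT_f>\varepsilon)\le e^{-a}\,\mathbb E\big[e^{uT_f}1_{uT_f>\varepsilon}\big].$$
By Gaussian concentration this is $O(e^{-a-3H})$. Sum over $f$, and use (4) and (6). □

Since $d(f,h)^2\le2bP|f-h|$, each cell has $d$-radius at most $b\sqrt{2/n}$. By (HF) and Dudley's inequality, the supremum of $G_h-G_f$ over the cell of $f$ has mean at most $Cb\sqrt{H/n}$. Lemma 2 therefore gives
$$\mathbb P(Z>u)=(1+o(1))\,\mathbb P(Z_0>u).\tag{7}$$

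The next lemma is a ratio inequality in the manner of [6]. Let $\Xi$ be the supremum of $\sum_i|h-f|(X_i)$ over $f\in\mathcal F_0$ and $h$ in the cell of $f$.

**Lemma 3** *If the sample is drawn from a law $Q\le2P$, then $\mathbb Ee^{\Xi/(4b)}\le e^{2H+3}$.*

**Proof:** The functions $k=|h-f|/(2b)$ take values in $[0,1]$ and satisfy $Qk\le1/n$. Take an independent copy $(X_i')$ of the sample, and write $k_i=k(X_i)$ and $k_i'=k(X_i')$. By Jensen's inequality and random exchanges of $X_i$ with $X_i'$,
$$
e^{-3/2}\,\mathbb Ee^{\Xi/(4b)}\le\mathbb E\sup_ke^{\sum_i(k_i-3k_i')/2}
=\mathbb E\sup_k\exp\sum_i\Big(\epsilon_i(k_i-k_i')-\tfrac12(k_i+k_i')\Big).
$$
Given the $2n$ points, replace $h$ by an element of a $b/n$-net for their empirical measure. The exponent changes by at most $3/2$, and at most $e^{2H}$ functions remain. For each of them, the expectation over the signs is at most one, because $(k_i-k_i')^2\le k_i+k_i'$. □

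#### 3.1.2 Reduction to a maximum of likelihood ratios

For $\kappa>0$ with $\eta_\kappa:=b\sqrt{2\kappa}$ small, define $\lambda_f(\kappa)>0$ by
$$P\big[(1+\lambda_ff)\log(1+\lambda_ff)\big]=\kappa.$$
Then
$$\lambda_f=\sqrt{2\kappa}\,(1+O(\eta_\kappa)),\qquad|\lambda_f-\lambda_h|\le C\eta_\kappa\sqrt\kappa\,d(f,h).\tag{8}$$
Indeed, $P[(1+\mu f)\log(1+\mu f)]$ has derivative $\mu(1+O(\mu b))$ in $\mu$. It also equals $\mu^2/2+Pr(\mu f)$, where $|r'(x)|\le x^2$ near zero. It therefore changes by at most $2\mu^3b\,d(f,h)$ when $f$ is replaced by $h$.

In this subsection $\kappa=a/n$. Put
$$\xi_f:=1+\lambda_ff,\qquad dQ_f:=\xi_f\,dP,\qquad Y_f:=\sum_i\log\xi_f(X_i)-a.$$
Let $\mathbb P_f$ and $\mathbb E_f$ refer to sampling from $Q_f$.

**Lemma 4** *There are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=O(e^{-a-2H})$ and variables $\Delta_f\ge0$, $f\in\mathcal F_0$, such that*
$$\mathbb P_f\big(\Delta_f>C\eta(H+x)\big)\le Ce^{-x}\quad(x\ge0),\tag{9}$$
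$$\{\max_f(Y_f-\Delta_f)>0\}\subset\mathcal M_n(u)\subset\{\max_f(Y_f+\Delta_f)\ge0\}\cup\mathcal E^c.\tag{10}$$

**Proof:** Let $\mathcal E$ be the event that $|P_nf|\le0.1$ and $|P_nf^2-1|\le0.1$ for all $f\in\mathcal F_0$. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le4e^{H-cu^2/\eta^2}$, which suffices.

Fix $f$ and write $\xi_i=\xi_f(X_i)$. Let $\nu$ put mass $\nu_i=1/(n\xi_i)$ at $X_i$, and set
$$m:=\sum_i\nu_i-1,\qquad A:=\sum_i(\log\xi_i+1/\xi_i-1)-a.$$
With a large constant $C$, define
$$\Delta_f:=C\Big(\min(A^2/u^2,|A|)+nm^2+\lambda\Xi+n\lambda\|\nu-P\|_{\mathcal G}^2+\eta H\Big).$$

*Proof of (9).* Under $\mathbb P_f$, each of $A$, $nm$ and $n(\nu-P)$ is a centred i.i.d. sum. The summands of $A$ are $O(\eta^2)$, with total variance $O(u^2\eta^2)$. Those of $nm$ are $O(\eta)$. The inequalities of Bernstein and Hoeffding therefore bound the first two terms by $C\eta^2x$, outside probability $Ce^{-x}$. Lemma 3 handles the third term.

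Symmetrisation and contraction give
$$\mathbb E_f\|n(\nu-P)\|_{\mathcal G}\le4\,\mathbb E_f\Big\|\sum_i\epsilon_i\delta_{X_i}\Big\|_{\mathcal G}\le8\sqrt{bnH}.$$
The last step follows from Jensen's inequality, since $P$ is an equal mixture of $Q_f$ and another law. The bounded differences inequality now handles the fourth term.

*First inclusion.* For $Q\in\mathcal S_n$, put $r_i=q_i/\nu_i$ and $\ell(r)=r-1-\log r$. Since $\sum_i(r_i-1)=n\lambda_fQf$,
$$\mathcal L(Q)-a=Y_f-n\lambda_fQf+\sum_i\ell(r_i).\tag{11}$$
The bound $\ell(r)\ge(\sqrt r-1)^2$ and the Cauchy–Schwarz inequality give $\sum_i\ell(r_i)\ge cn(\sum_i|q_i-\nu_i|)^2$. Therefore
$$n\lambda_f\|Q-P\|_{\mathcal G}^2\le C\eta\sum_i\ell(r_i)+2n\lambda_f\|\nu-P\|^2_{\mathcal G}.\tag{12}$$
If $f=\pm f_t$ and $\Phi_t(Q)=\theta_0(t)$, then (HΦ), (11) and (12) give $\mathcal L(Q)-a\ge Y_f-\Delta_f$. This proves the first inclusion.

*Second inclusion.* Suppose that $\mathcal E$ holds and that $\theta_0(t)\notin\mathcal C_n(t,u)$. Then $\Phi_t-\theta_0(t)$ has constant sign on the convex set $\{\mathcal L\le a\}$. Let $h$ be $f_t$ multiplied by that sign. By (HΦ),
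$$Qh\ge-\|Q-P\|_{\mathcal G}^2-bH/n\qquad\text{whenever }\mathcal L(Q)\le a.$$

Let $f$ be the centre of the cell of $h$, and put $z_i=n\nu_i/(1+m)-1$. Then $\sum_i z_i=0$ and
$$z_i=-\lambda(f(X_i)-P_nf)+O(\eta\lambda)(|f(X_i)|+1).$$
So $\sum_iz_i^2/u^2\in[0.8,1.2]$ for large $n$.

For $0\le\theta\le2$, let $Q^\theta$ have weights $(1+\theta z_i)/n$. The derivative of $\mathcal L(Q^\theta)$ in $\theta$ is $\theta(1+O(\eta))\sum_iz_i^2$. Also
$$\mathcal L(Q^1)-a=Y_f+n\log(1+m)=A+O(nm^2).$$
Hence some $\theta\in[1/2,2]$ satisfies $\mathcal L(Q^\theta)=a$ and $|\theta-1|\le C(|A|+nm^2)/u^2$.

On $\mathcal E$ we have $|A|+nm^2\le Cu^2$. So, for $Q=Q^\theta$,
$$\sum_i\ell(r_i)\le C\big((\theta-1)^2u^2+nm^2\big)\le C\big(\min(A^2/u^2,|A|)+nm^2\big).$$
Finally $nQf\ge nQh-2\Xi$. Inserting these bounds in (11) and (12) gives $Y_f\ge-\Delta_f$. □

Since $d\mathbb P/d\mathbb P_f=e^{-a-Y_f}$, every event $B$ satisfies
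$$\mathbb P(\{Y_f+\Delta_f\ge0\}\cap B)\le e^{-a}\,\mathbb E_f[e^{\Delta_f}1_B].\tag{13}$$
For $B=\{\Delta_f\ge\varepsilon\}$ this is $O(e^{-a-3H})$, by (9). In view of (4), (7) and (10), it remains to prove that, for large $n$ and both signs,
$$\mathbb P\big(\max_fY_f>\pm\varepsilon\big)=(1+O(\sqrt\varepsilon))\,\mathbb P(Z_0>u).\tag{14}$$

#### 3.1.3 The effect of one observation

Call *$\kappa$-step* a positive random vector $\xi=(\xi_f)_{f\in\mathcal F_0}$ with the following properties. First, $\mathbb E\xi_f=1$, $\mathbb E\xi_f\log\xi_f=\kappa$ and $|\xi_f-1|\le C\eta_\kappa$. Second, $\xi=1+\zeta+e$, where
$$\mathbb E\zeta_f\zeta_h=2\kappa P(fh),\qquad\mathbb Ee_f^2\le C\eta_\kappa^2\kappa,\qquad\mathbb E(e_f-e_h)^2\le C\eta_\kappa^2\kappa\,d(f,h)^2.\tag{15}$$
By (8), the *basic* step $\xi_f=1+\lambda_f(\kappa)f(X)$ is a $\kappa$-step. Expanding the product shows that the coordinatewise product of two independent basic $\kappa/2$-steps is also one.

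Put $\beta:=H/\varepsilon^2$, so that $\beta\eta\to0$, and fix $|y_0|\le\sqrt\varepsilon$. For $y\in\mathbb R^{\mathcal F_0}$ define
$$M(y):=y_0+\beta^{-1}\log\sum_fe^{\beta y_f},\qquad\pi_f:=\partial_fM.$$
Then $M$ is convex, $\pi$ is a probability vector, and $0\le M-y_0-\max_fy_f\le\varepsilon^2$.

We now introduce the test functions. Let $\psi_0(x):=(1+e^{-x/\varepsilon})^{-1}$ and $\chi(x):=e^{-x}\psi_0(x)\le e^{-|x|}$. Let $U$ be either zero, in which case we set $s=1$, or a logistic variable with any centre and with scale $s$ or $2s$, where $s\ge4$. Put
$$\rho(x):=\mathbb E\chi(x-U),\qquad\psi(x):=e^x\rho(x),\qquad\rho_1(x):=e^{-x}\psi'(x).$$
The function $\psi'$ is positive and log-concave, because convolution preserves log-concavity [16]. Differentiating one factor or the other of the convolution gives, for $j\le3$,
$$
\begin{gathered}
\psi'\le\psi/\varepsilon,\qquad|\psi''|\le\psi'/\varepsilon,\qquad|\psi'''|\le\psi'/\varepsilon^2,\\
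|\rho^{(j)}|\le C_\varepsilon s^{-j}\rho,\qquad|\rho_1^{(j)}|\le C_\varepsilon s^{-j}\rho_1.
\end{gathered}\tag{16}
$$

Fix $\sigma\ge0$. For a function $k$ of $y$, write
$$\hat{\mathbb E}[k](y):=e^{\sigma^2/2}\,\mathbb E\,k(y+\sigma G-\sigma^2).$$
Inside $\hat{\mathbb E}$, the test functions are evaluated at $M$. Set
$$V:=\hat{\mathbb E}[\psi],\qquad\mathcal D:=\frac12\sum_{f,h}d(f,h)^2\,\hat{\mathbb E}\big[(\beta\psi'-\psi'')\pi_f\pi_h\big].$$
Note that $\beta\psi'-\psi''\ge\beta\psi'/2$, so $\mathcal D\ge0$.

**Lemma 5** *For each $\kappa$-step with $\eta_\kappa\le2\eta$, and each $y$,*
$$e^\kappa\,\mathbb EV(y+\log\xi-\kappa)=V+\kappa\,\hat{\mathbb E}[e^M\rho'']+\kappa\mathcal D+O(\eta_\kappa\kappa)\big(V/s^2+\mathcal D+\mathcal R\big),$$
*where the implied constant depends only on $\varepsilon$, and*
$$\mathcal R:=\min\Big\{\beta\mathcal D,\ \sigma^{-2}\Big(HV+e^{-4H}\sum_fe^{y_f}\Big)\Big\}.$$

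**Proof:** In this proof, constants may depend on $\varepsilon$. Put $p_f:=\partial_fV=\hat{\mathbb E}[\psi'\pi_f]$ and $g_f:=e^{-y_f}p_f$. Let $g_f^0$ be the function $g_f$ for $\sigma=0$. The Cameron–Martin formula gives
$$g_f(y)=\mathbb E\,g_f^0\big(y+\sigma G+\sigma^2(P(fh)-1)_h\big).\tag{17}$$
We have
$$\log g_f^0=\log\psi'(M)-\beta(M-y_0)+(\beta-1)y_f.$$
This is concave, since $M$ is convex and $x\mapsto\log\psi'(x)-\beta x$ is concave and decreasing. Marginals of log-concave functions are log-concave [16], so $g_f$ is log-concave. Also $g_f^0=e^{y_0}\rho_1(M)\pi_f^{1-1/\beta}\le C$.

*Step 1: the main terms.* With $z(\theta):=\log(1+\theta(\xi-1))$,
$$V(y+\log\xi)-V(y)=\int_0^1\sum_fe^{y_f}(\xi_f-1)\,g_f(y+z(\theta))\,d\theta.\tag{18}$$
Expand $g_f$ to first order at $y$. The constant term has mean zero. The linear term has mean $\sum_{f,h}W_{fh}c_{fh}$, where
$$W_{fh}:=\partial_f\partial_hV-1_{f=h}\,p_f,\qquad c_{fh}:=\int_0^1\mathbb E[(\xi_f-1)z_h(\theta)]\,d\theta.$$
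Here $c_{ff}=\kappa$ exactly. By (15),
$$2\kappa-c_{fh}-c_{hf}=\int_0^1\mathbb E\big[(\xi_f-\xi_h)(z_f(\theta)-z_h(\theta))\big]\,d\theta=\kappa\,d(f,h)^2(1+O(\eta_\kappa)).$$
The matrix $W$ is symmetric. Its off-diagonal entries are $-\hat{\mathbb E}[(\beta\psi'-\psi'')\pi_f\pi_h]\le0$, and its entries sum to $\hat{\mathbb E}[\psi''-\psi']$. The linear term therefore has mean
$$\kappa\,\hat{\mathbb E}[e^M(\rho'+\rho'')]+\kappa\mathcal D(1+O(\eta_\kappa)).\tag{19}$$

*Step 2: the remainder.* Fix $z=z(\theta)$. Let dots denote derivatives along the segment $y+\tau z$, $0\le\tau\le1$. On this segment put
$$S_f:=\dot g_f/g_f,\qquad\mathcal I:=\sum_fp_fS_f^2,\qquad\mathcal A:=-\sum_fp_f\dot S_f.$$
Log-concavity gives $\dot S_f\le0$, and hence $\sum_fp_f|\ddot g_f|/g_f\le\mathcal I+\mathcal A$. So the remainder in the integrand of (18) is at most $C\eta_\kappa\sup_\tau(\mathcal I+\mathcal A)$.

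Let $\bar z$ and $v(z)$ be the mean and variance of $z$ under $\pi$. Direct differentiation gives
$$
\begin{aligned}
\tfrac{d}{d\tau}\log g_f^0&=(\rho_1'/\rho_1)\,\bar z+(\beta-1)(z_f-\bar z),\\
\tfrac{d^2}{d\tau^2}\log g_f^0&=(\log\rho_1)''\,\bar z^2+(\psi''/\psi'-\beta)\beta\,v(z).
\end{aligned}\tag{20}
$$
When we sum over $f$, the terms in $\beta^2$ cancel:
$$\mathcal I-\mathcal A=\sum_fp_f\,\ddot g_f/g_f=\hat{\mathbb E}\Big[e^M\rho_1''\,\bar z^2+\big((1-2\beta)\psi'+\beta\psi''\big)v(z)\Big].$$
By (16), it follows that $\mathcal A\le\mathcal I+C\mathcal B$, where
$$\mathcal B:=\hat{\mathbb E}\Big[s^{-2}\psi\sum_f\pi_fz_f^2+\beta\psi'v(z)\Big].$$

Along the segment, $\psi$, $\psi'$ and the $\pi_f$ change by bounded factors, because $\beta\max_f|z_f|\le1$. So $\mathcal B(\tau)\le C\mathcal B(0)$. By (17) and (20) we also have $|S_f|\le C$. Therefore
$$|\dot{\mathcal I}|=\Big|\sum_fp_f\big((z_f+S_f)S_f^2+2S_f\dot S_f\big)\Big|\le C(\mathcal I+\mathcal A)\le C(\mathcal I+\mathcal B(0)).$$
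Gronwall's lemma gives $\sup_\tau(\mathcal I+\mathcal A)\le C(\mathcal I(0)+\mathcal B(0))$. By (15), $\mathbb E\mathcal B(0)\le C\kappa(V/s^2+\mathcal D)$.

*Step 3: the information term.* The quantity $\mathcal I(0)$ is the value at $z$ of the nonnegative quadratic form
$$\mathcal I[z]:=\sum_fp_f\,(z\cdot\nabla\log g_f)^2.$$
By (20) and the Cauchy–Schwarz inequality, every vector $z$ satisfies
$$\mathcal I[z]\le C\,\hat{\mathbb E}\Big[s^{-2}\psi\sum_f\pi_fz_f^2+\beta^2\psi'v(z)\Big].$$
The vector $z(\theta)-\theta\zeta$ satisfies the same bounds as $e$ in (15). Hence
$$\mathbb E\mathcal I[z(\theta)-\theta\zeta]\le C\eta_\kappa^2\kappa(V/s^2+\beta\mathcal D),\qquad\mathbb E\mathcal I[\zeta]\le C\kappa(V/s^2+\beta\mathcal D).$$
The first bound is at most $C\kappa(V/s^2+\mathcal D)$. The second gives the first alternative in $\mathcal R$.

For the other alternative, let $\sigma>0$, and view $G$ as a standard Gaussian vector on the span of $\mathcal F_0$ in $L^2(P)$. The integrand of (17), divided by $g_f$, is a probability density for this vector, bounded by $C/g_f$. Integration by parts shows that the mean of $G$ under this density is $\sigma\sum_h(\partial_h\log g_f)\,h$.

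A law whose density with respect to the standard Gaussian law is at most $L$ has a mean of squared norm at most $2\log L$. Consequently
$$
\mathbb E\mathcal I[\zeta]=2\kappa\sum_fp_f\Big\|\sum_h(\partial_h\log g_f)\,h\Big\|_{L^2(P)}^2
\le\frac{4\kappa}{\sigma^2}\sum_fe^{y_f}g_f\log\frac C{g_f}.
$$
Now use $x\log(C/x)\le4Hx+Ce^{-4H}$ and $\sum_fp_f\le V/\varepsilon$. Altogether, the remainder in (18) has mean $O(\eta_\kappa\kappa)(V/s^2+\mathcal D+\mathcal R)$.

*Step 4: centring.* Apply the expansion at $y-\kappa$ and multiply by $e^\kappa$. By (16),
$$e^\kappa V(y-\kappa)=V-\kappa\,\hat{\mathbb E}[e^M\rho']+O(\kappa^2V/s^2).$$
This cancels the term in $\rho'$ of (19). The shift changes (19) by $O(\kappa^2)(V/s^2+\mathcal D)$, and changes the error bound by a bounded factor. Since $\kappa\le\eta_\kappa$, the lemma follows. □

#### 3.1.4 Replacement by a Gaussian vector

Call *Gaussian step* of size $\kappa=\sigma^2/2$ the vector $\xi=e^{\sigma G-\sigma^2/2}$. For a list of independent steps with sizes $\kappa_i$, put
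$$J:=e^{\sum_i\kappa_i}\,\mathbb E\,\psi\Big(M\Big(\sum_i(\log\xi_i-\kappa_i)\Big)\Big).$$
Let $J(\rho)$ be this quantity for $n$ basic steps of size $a/n$. Thus $J(\rho)=\mathbb E[e^{a+M(Y)}\rho(M(Y))]$, and we use this formula to define $J$ on other functions too. Let $J_G(\sigma)$ be the quantity $J$ for a single Gaussian step.

**Lemma 6** *If $u^2/s^2=O(H)$, there are $u_\pm=u(1+O(\eta))$ such that*
$$(1-o(1))J_G(u_-)-O(e^{-3H})\le J(\rho)\le(1+o(1))J_G(u_+)+O(e^{-3H}).$$

**Proof:** Constants may depend on $\varepsilon$. Put $\tilde J:=J+e^{-3H}$. Consider a list whose Gaussian steps have total size $\sigma^2/2$. Replace one basic $\kappa$-step by two basic steps of total size $\kappa(1+\delta)$.

Apply Lemma 5 to the old step and to the product of the new ones, conditionally on the other non-Gaussian steps. We use $\mathcal D\ge0$, the bound $|\rho''|\le C\rho/s^2$, and the fact that adding one step changes $V$ by a bounded factor. Since every step has mean one, the term $e^{-4H}\sum_fe^{y_f}$ contributes at most $e^{-3H}$ after averaging.

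With a large constant $C_1$, the gain $\kappa\delta\mathcal D$ absorbs the errors involving $\mathcal D$. The two alternatives in $\mathcal R$ then give:

- (i) if $\delta=C_1\beta\eta_\kappa$, then $\tilde J_{\rm old}\le\exp(C\beta\eta_\kappa\kappa/s^2)\,\tilde J_{\rm new}$;
- (ii) if $\delta=C_1\eta_\kappa$, then $\tilde J_{\rm old}\le\exp\big(C\eta_\kappa\kappa(s^{-2}+H\sigma^{-2})\big)\,\tilde J_{\rm new}$.

With $-\delta$ in place of $\delta$, the same bounds hold with "old" and "new" exchanged.

Take a block of basic steps of total size $K$. Split each of its steps, then each resulting step, and so on. The numbers $\eta_\kappa$ decrease geometrically, so the errors are summable. By the central limit theorem in $\mathbb R^{\mathcal F_0}$, the block converges to a Gaussian step. The values of $J$ converge as well, because $\psi(M(y))\le C\sum_fe^{y_f}$ and the products of steps stay bounded in $L^2$.

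Under (i), the limiting step has size $K(1+O(\beta\eta))$, and the total factor is $\exp(C\beta\eta K/s^2)$. Under (ii), it has size $K(1+O(\eta))$, and the factor is $\exp(C\eta K(s^{-2}+H\sigma^{-2}))$.

Replace the first $\lceil n/H\rceil$ observations by rule (i). Then use rule (ii) repeatedly, each time on as many observations as have already been replaced, or on all that remain. There are $O(\log H)$ rounds, and $K\le C\sigma^2$ in each of them.

Since $\beta/H=\varepsilon^{-2}$, the final Gaussian step has size $a(1+O(\eta))$. The product of all the factors is
$$\exp\big(O(\eta u^2/s^2+\eta H\log H)\big)=1+o(1).\qquad\square$$

We now choose the test functions. Put
$$s_*:=\varepsilon^2u^2/(H+u).$$
If $s_*<4$, then $u^2=O(H)$, and we take $U=0$.

If $s_*\ge4$, we take $s=s_*$, so that again $u^2/s^2=O(H)$. In that case we use three densities for $U$:
$$\omega^+(x):=-\frac d{dx}\frac1{1+\varepsilon e^{x/s}},\qquad\omega^-(x):=\omega^+(-x),$$
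and the centred logistic density $\omega^0$ with scale $2s$. The corresponding functions $\rho$ are denoted by $\rho^+,\rho^-,\rho^0$.

**Lemma 7** *For each of these choices and large $n$,*
$$J(\rho)=(1+O(\sqrt\varepsilon))\,e^a\,\mathbb P(Z_0>u).\tag{21}$$

**Proof:** Let $v=u_\pm$. By (5), and since $\log(e^{z^2/2}\overline F(z))$ has derivative $O(1/z)$,
$$e^{v^2/2}\,\mathbb P(Z_0>v)=(1+o(1))\,e^a\,\mathbb P(Z_0>u).$$
Put $q(x):=e^x\,\mathbb P(Z_0>v+x/v)/\mathbb P(Z_0>v)$.

With an independent standard logistic variable $U_0$, we have $\psi(x)=\mathbb E[e^U1_{U+\varepsilon U_0<x}]$. Hence $J_G(v)/(e^{v^2/2}\mathbb P(Z_0>v))$ lies between the values, at $\theta=0$ and at $\theta=\varepsilon^2$, of
$$\mathbb E\big[e^{y_0+\theta-\varepsilon U_0}\,q(U+\varepsilon U_0-y_0-\theta)\big].$$
If $U=0$, this is $1+O(\sqrt\varepsilon)$ by (6).

Otherwise, note that
$$e^{v^2/2+x}\,\overline F(v+x/v)=\int_0^\infty e^{-vt}\varphi(t+x/v)\,dt$$
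is at least $c/u$ at $x=0$, and has derivative $O(u^{-2})$ in $x$. Together with (5), this gives
$$|q(x)-1|\le C\frac{\varepsilon^2|x|}{s}\exp\Big(C\frac{\varepsilon^2|x|}s\Big).$$
The variable $U/s$ is logistic, with scale at most $2$ and centre $O(\log(1/\varepsilon))$. So the expectation is again $1+O(\sqrt\varepsilon)$. Lemma 6 and (4) conclude the proof. □

#### 3.1.5 Proof of (14)

**Lemma 8** *Assertion (21) holds for $\rho=\chi$ also when $s_*\ge4$.*

**Proof:** Put $B_+(x):=1_{x\ge0}(1+\varepsilon)/(1+\varepsilon e^{x/s})$ and $B_-(x):=B_+(-x)$. Let $\phi_\pm:=\chi*B_\pm$. Then
$$\phi_\pm'=\pm(\chi-\tilde\rho_\pm),\qquad\tilde\rho_\pm:=(1+\varepsilon)\,\chi*(\omega^\pm1_{\pm x>0}).$$
We have $\phi_\pm\le C\varepsilon^{-1}e^{-|x|/s}$ and $\rho^0\ge cs^{-1}e^{-|x|/(2s)}$. Also $s\le\varepsilon^2u$, and $\omega^\pm\le\varepsilon s^{-1}e^{-|x|/s}$ on $\{\pm x\le0\}$. Therefore
$$(1+|x|)\phi_\pm\le C\varepsilon u^2\rho^0,\qquad|\tilde\rho_\pm-\rho^\pm|\le C\varepsilon(\rho^\pm+\rho^0).\tag{22}$$

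Fix a sign and omit it from the notation. Let $M=M(Y)$, and let $M_i$ be the same quantity with the $i$-th step removed. Convexity gives
$$\sum_i(M-M_i)\le\sum_f\pi_fY_f\le M-y_0.$$
By exchangeability,
$$J\big((1+|x|)\phi\big)\ge n\,\mathbb E\big[e^{a+M}(M-M_n)\phi(M)\big].\tag{23}$$

Condition on the first $n-1$ steps. Let $\pi$ now denote their weights, let $\xi$ be the last step, and put $x=M_n$ and $\kappa=a/n$. The variable in (23) equals $e^{a-\kappa+x}\Psi(R)$, where
$$R:=\Big(\sum_f\pi_f\xi_f^\beta\Big)^{1/\beta},\qquad\Psi(r):=r(\log r-\kappa)\,\phi(x+\log r-\kappa).$$
Being a positive mixture of translates of $\chi$, the function $\phi$ satisfies $|\phi^{(j)}|\le C\varepsilon^{-j}\phi$ for $j\le2$. So, for $r=1+O(\eta)$ and large $n$,
$$\Psi'(r)\ge\phi(x)/2,\qquad|\Psi''(r)|\le C\phi(x)/\varepsilon.$$
It follows that $r\Psi''\le(\beta-1)\Psi'$, which means that $t\mapsto\Psi(t^{1/\beta})$ is concave on the relevant range. Hence $\Psi(R)\ge\sum_f\pi_f\Psi(\xi_f)$.

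Under the law tilted by $\xi_f$, the variable $\log\xi_f-\kappa$ is centred, is $O(\eta)$, and has variance $2\kappa(1+O(\eta))$. Taylor's formula gives
$$\mathbb E\Psi(\xi_f)=2\kappa\big[\phi'(x)+O_\varepsilon(\eta)(\chi+\tilde\rho)(x)\big].$$
Replacing $M_n$ by $M$ changes $e^x\chi$ and $e^x\tilde\rho$ by factors $1+O_\varepsilon(\eta)$. As $2n\kappa=u^2$, (22) and (23) yield
$$\pm\big(J(\chi)-J(\tilde\rho_\pm)\big)\le C\varepsilon J(\rho^0)+o(1)\,J(\chi+\tilde\rho_\pm).$$
The two signs bound $J(\chi)$ from above and from below. Apply (22) and Lemma 7. □

We have shown that, for each fixed $|y_0|\le\sqrt\varepsilon$,
$$\mathbb E\psi_0(M(Y))=(1+O(\sqrt\varepsilon))\,\mathbb P(Z_0>u).$$
For $y_0=\sqrt\varepsilon$, we have $\psi_0(M)\ge1-\varepsilon$ on $\{\max_fY_f>-\varepsilon\}$. This gives the upper bound in (14).

For the lower bound, let $M^0$ denote $M(Y)$ with $y_0=0$. On $\{\max_fY_f\le\varepsilon\}$ we have $M^0\le2\varepsilon$. Therefore
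$$\psi_0(M^0-\sqrt\varepsilon)\le1_{\max_fY_f>\varepsilon}+Ce^{-1/\sqrt\varepsilon}\,\psi_0(M^0).$$
Taking expectations completes the proof of (14), and hence of Theorem 1. □

### 3.2 Proof of Theorem 2

Let $N=\lfloor e^H/2\rfloor$ and $q=H/n$. Let $X=(R,B_1,\dots,B_N)$ have independent coordinates. Here $R$ is a random sign, and $B_j$ equals $\pm1$ with probability $q/2$ each and $0$ otherwise. The parameters are the means of $f_j=(R+B_j)/\sqrt{1+q}$.

*The Gaussian tail.* We have $Z\le|\mathsf N|+\sqrt q\,T$, where $\mathsf N$ is standard normal and $T$ is an independent maximum of $N$ absolute standard normal variables. Concentration gives $\mathbb Ee^{\theta T}\le e^{\theta\sqrt{2H}+\theta^2/2}$. Hence
$$\mathbb P(Z>u)\le2\overline F(u)\,\mathbb Ee^{(u+1)\sqrt q\,T}\le(1+o(1))\,2\overline F(u)\,e^{\sqrt2c_0}.$$

*The tube.* The sums $S_j=\sum_iB_{ij}$ satisfy $H^{-1}\log\mathbb Ee^{\theta S_j}\to\cosh\theta-1$. The Legendre transform of this limit is strictly below $x^2/2$ for $x>0$. So it is below one at some $x>\sqrt2$.

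By the Gärtner–Ellis theorem and Chernoff's bound, with probability tending to one,
$$\max_jS_j\ge xH,\qquad\min_jS_j\le-xH,\qquad\max_j\sum_i|B_{ij}|\le CH.\tag{24}$$

Let $\bar R$ be the mean of the $R_i$, and put $L_0=\sum_i\log(1+\bar RR_i)$. This is a binomial log-likelihood ratio, independent of (24). By [21], the binomial distribution function at $k$ lies between the values of the normal one at the signed likelihood roots of $k$ and of $k+1$. Thus $\mathbb P(2L_0>z^2)\sim2\overline F(z)$ for $0\le z=o(\sqrt n)$.

Take $\sqrt2<x'<x$. The event $\{a-x'c_0<L_0\le2a\}$ has probability $(1+o(1))2\overline F(u)e^{x'c_0}$. On it, $(1-o(1))\lambda\le|\bar R|\le2\lambda$. If (24) also holds, then for some $j$
$$\sum_i\log\big(1+\bar R(R_i+B_{ij})\big)=L_0+\bar RS_j+O(\lambda^2H)\ge L_0+xc_0-o(1)>a.$$
By the computation in (11), the left side is a lower bound for $\mathcal L(Q)$ whenever $Qf_j=0$. So the tube misses. The lower limit of the ratio is therefore at least $e^{(x'-\sqrt2)c_0}>1$. □

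### 3.3 Proof of Theorem 3

Put $\eta=bu_\alpha/\sqrt n$ and $\gamma=b\sqrt{H/n}$. Constants may depend on $C_0$. Let $\mathcal H$ be the event described in (HC), with $r=2\eta$.

*Comparison of the Gaussian tails.* We first show that, on $\mathcal H$ and uniformly in $1\le u\le u_\alpha+C$,
$$\mathbb P\big(\sup_f\hat G_f>u\mid X_1,\dots,X_n\big)=(1+o(1))\,\mathbb P(Z>u).\tag{25}$$
The cells have $\hat d$-radius $O(\gamma)$, and the oscillation of $\hat G$ over a cell has mean $O(\gamma\sqrt H)$. By Lemma 2 we may restrict both processes to $\mathcal F_0$. There the assumptions on $d$ and $\hat d$ are symmetric, so one inequality suffices.

Put $\delta=\varepsilon/H$ and $\varsigma^2=C\gamma^2/\delta$. Then $\hat d^2\le(1+\delta)d^2+2\varsigma^2$ for large $n$, and $u\varsigma\sqrt H\to0$. Define $\delta_1\le3\delta$ by $1+\delta_1=(1+\delta)(1+\varsigma^2)$.

Let $\mathsf N$ and $\mathsf N_f$ be independent standard normal variables. Conditionally on the sample, Slepian's inequality and Lemma 2 give
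$$\mathbb P\Big(\max_f\frac{\hat G_f+\sqrt{\delta_1}\,\mathsf N}{\sqrt{1+\delta}}>u\Big)\le\mathbb P\big(\max_f(G_f+\varsigma\mathsf N_f)>u\big)\le(1+o(1))\,\mathbb P(Z_0>u).$$

Let $\hat w$ be the function of Lemma 1 for $\hat G$, and put $z=u\sqrt{1+\delta_1}-\sqrt{\delta_1}\,\mathsf N$. The left side is at least $\mathbb E[\overline F(z)\hat w(z)]$, and $\mathbb E\overline F(z)=\overline F(u)$.

Under the density $\overline F(z)/\overline F(u)$, the variable $\mathsf N$ has the law of $(\sqrt{\delta_1}\,\mathsf N'+\mathsf N'')/\sqrt{1+\delta_1}$. Here $\mathsf N'$ is a standard normal variable conditioned to exceed $u$, and $\mathsf N''$ is an independent standard normal variable. So $|z-u|$ has mean $O(\delta u+\sqrt\delta)$ under that density. By (5) and Jensen's inequality,
$$\mathbb E[\overline F(z)\hat w(z)]\ge\overline F(u)\,\hat w(u)\,e^{-C(\delta H+\sqrt{\delta H})}.$$
As $\delta H=\varepsilon$ is arbitrary, (25) follows.

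*Coverage.* The monotonicity in Lemma 1 passes to $Z$, so its law has no atom. By isoperimetry, $u_{\alpha/2}\le u_\alpha+C$. Hence (25) shows that, on $\mathcal H$ and for large $n$,
$$u_{\alpha(1+\varepsilon)}\le\hat u_\alpha\le u_{\alpha(1-\varepsilon)}.$$
Theorem 1 applies at both of these deterministic thresholds.

It remains to discard $\mathcal H^c$. Define $u_1\in[1,u_\alpha]$ by $2\overline F(u_1)=\alpha$. We always have $\hat u_\alpha\ge u_1$, so it suffices to show that $\mathbb P^*(\mathcal M_n(u_1)\cap\mathcal H^c)=o(\alpha)$.

Use Lemma 4 and (13) at the threshold $u_1$, with $B=\mathcal H^c$. By (9) we have $\mathbb E_fe^{2\Delta_f}\le C$, and by (HC) we have $\mathbb P_f(\mathcal H^c)\le e^{-6H}$. The Cauchy–Schwarz inequality and a sum over $\mathcal F_0$ give the bound $O(e^{-u_1^2/2-2H})$. This is $o(\alpha)$ by (4). □

### 3.4 Proof of Proposition 1

Assumption (HΦ) holds with $\mathcal G=\{0\}$. For (HC), put $\gamma=b\sqrt{H/n}$, and let $\mathrm{sd}_n$ and $\mathrm{sd}_Q$ denote standard deviations under $P_n$ and $Q$. Outside $Q^{\otimes n}$-probability $e^{-6H}$,
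$$\mathrm{sd}_n(k)=\mathrm{sd}_Q(k)+O(\gamma)\qquad\text{for all }k\in\mathcal F\cup(\mathcal F-\mathcal F).$$
For functions built from $\mathcal F_0$, this follows from Bernstein's inequality applied to $k$ and to $(k-Qk)^2$. It extends to the others by Lemma 3, since $P_n(h-f)^2\le2b\,\Xi/n$ within a cell.

Next, $\mathrm{sd}_Q(f)=1+O(r)$ and $\mathrm{sd}_Q(f-h)=(1+O(r))\,d(f,h)$. Moreover
$$\mathrm{Var}_Qf-\mathrm{Var}_Qh=(Q-P)(f^2-h^2)-Q(f-h)\,Q(f+h)=O(r\,d(f,h)).$$
The bound on $|\hat d-d|$ now follows from the identity
$$\hat d(f,h)^2\,\mathrm{sd}_n(f)\,\mathrm{sd}_n(h)=\mathrm{sd}_n(f-h)^2-\big(\mathrm{sd}_n(f)-\mathrm{sd}_n(h)\big)^2.$$
The same identity gives $\hat d(f,h)^2\le CbP_n|f-h|$. The covering bound then follows from (HF). □

### 3.5 Proof of Proposition 2

Constants may depend on $P$, $t_0$ and $\tau$. Write $y=y_P$ and $k_t=\delta1_{T\le t}/y(T)^2$, and put $\sigma_t^2=Pk_t$. The influence function of $\Lambda(t)$ is
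$$\psi_t=\frac{\delta1_{T\le t}}{y(T)}-\int_0^{T\wedge t}\frac{d\Lambda}y,$$
and $P(\psi_s\psi_t)=\sigma_{s\wedge t}^2$. Take $f_t=-\psi_t/\sigma_t$.

The two terms of $\psi_t$, and the factor $1/\sigma_t$, are bounded and monotone in $t$. So the $L^1$ covering numbers at radius $r$ are $O(1/r)$. This gives (HF).

*Assumption (HΦ).* Let $L=\lceil\log_2n\rceil$. Consider the dyadic intervals $I$ of levels $j\le L$ in the quantile scale of $T$, so that $P(T\in I)=2^{-j}$. For a signed measure $\mu$, put
$$A(\mu):=\sup_s|\mu(T\ge s)|+\sup_{t\le\tau}|\mu k_t|,$$
$$\|\mu\|^2:=C_1\Big(LA(\mu)^2+\sum_I\big(\mu(I)^2+\mu(k_\tau1_I)^2\big)\Big).$$
This is $\|\mu\|_{\mathcal G}^2$ for a countable class $\mathcal G$ bounded by $O(\sqrt L)$. Also $\mathbb E\|\sum_i\epsilon_i\delta_{X_i}\|^2=O(Ln)$.

Take $\mu=Q-P$. Almost surely there are no ties, so
$$\sum_iq_i^2\le\sum_{I\text{ of level }L}(Q+P)(I)^2\le2\sum_I\mu(I)^2+8/n.\tag{26}$$
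If $A(\mu)$ or $\max_iq_i$ exceeds a small fixed constant, a large $C_1$ makes the sign condition vacuous for large $n$. Otherwise, Taylor's formula gives
$$-\log\Phi_t(Q)-\Lambda(t)-Q\psi_t=-\iint1_{T'\ge T}\,k_t(X)\,d\mu(X)\,d\mu(X')+O\Big(A(\mu)^2+\sum_iq_i^2\Big).$$

Split $\{T'\ge T\}$ into products $I\times I'$ of sibling intervals and pieces of the diagonal squares of level $L$. The diagonal pieces are controlled by (26). A pair of siblings contributes $\mu(k_t1_I)\,\mu(I')$.

At each level, at most one interval $I$ is cut by $t$, and for it $|\mu(k_t1_I)|\le2A(\mu)$. For the others, $\mu(k_t1_I)$ equals $\mu(k_\tau1_I)$ or zero. For large $C_1$, the whole remainder is thus at most $\sigma_t(\|\mu\|^2+C/n)$. This proves (HΦ) with $b=O(\log n)$.

*Assumption (HC).* Put $\gamma=b\sqrt{H/n}$. Apply Bernstein's inequality on a grid whose cells have $P$-probability $1/n$, and use monotonicity between grid points. Outside $Q^{\otimes n}$-probability $e^{-6H}$, we obtain $y_{P_n}/y=1+O(r+\gamma)$ on $[0,\tau]$, and then
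$$\sqrt{\hat\sigma_t^2-\hat\sigma_s^2}=(1+O(r))\sqrt{\sigma_t^2-\sigma_s^2}+O(\gamma)\qquad(0\le s\le t\le\tau).$$
The bound on $|\hat d-d|$ follows from the formulas
$$d(f_s,f_t)^2=\frac{2(\sigma_t^2-\sigma_s^2)}{\sigma_t(\sigma_s+\sigma_t)},\qquad d(f_s,-f_t)^2=4-d(f_s,f_t)^2\ge2,$$
and from their analogues for $\hat d$. Finally, $\hat G$ has at most $2(n+1)$ distinct coordinates, which gives the covering bound. □
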